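# Failure probabilities of implicit stochastic gradient descent in generalized linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how likely stochastic gradient descent (SGD) with *implicit* updates and learning rate $\alpha/n$ is to miss the parameter of a generalized linear model (GLM) by a fixed margin. For maximum likelihood this probability is exponentially small in $n$. For implicit SGD it is in general far larger, for every $\alpha$, and it depends on whether the features are discrete or continuous. In Poisson regression with an intercept and bounded continuous covariates it is $\exp(-\Theta((\log n)^4\log\log n))$. With finitely many feature vectors it is $\exp(-n^{\alpha/(\alpha+\kappa)+o(1)})$. In logistic regression the two answers are $\exp(-ne^{-(c+o(1))\sqrt{\log n}})$ and $\exp(-n/(\log n)^{\kappa/\alpha+o(1)})$, and they also hold for explicit updates. We identify the constants $\kappa$ and $c$. The proofs rest on sharp bounds for how far an arbitrary data sequence can carry the iterates.

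## 1. Introduction

Suppose that observations $(x_n,y_n)$ from a GLM with parameter $\theta^*$ arrive one at a time. SGD revises its estimate $\theta_{n-1}$ by a small multiple of the score of the newest observation. The score is evaluated at $\theta_{n-1}$ in the *explicit* procedure and at $\theta_n$ in the *implicit* one. Toulis et al. (2014) compared the two for learning rates of order $\alpha/n$. By their variance formula, a large enough $\alpha$ loses only a constant factor against the maximum likelihood estimator (MLE). They also showed, for a linearized recursion, that implicit updates never amplify the initial error.

We ask whether this stability protects the estimator against unlucky data. Define the *failure exponent*

$$\Lambda_n=-\log P(\|\theta_n-\theta^*\|>\varepsilon),\qquad \varepsilon>0\text{ fixed}. \tag{1}$$

For the MLE it is of order $n$, and $\Lambda_n/n$ underlies the notion of efficiency due to Bahadur (1960). Does implicit SGD lose only a constant factor on this scale too?

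Large deviations of scalar stochastic approximation were studied by Woodroofe (1972) and Komlós & Révész (1972). The idea that the drift far from the root matters for such probabilities goes back to that literature. For strongly convex objectives, exponential bounds and large deviation rates are known (Harvey et al., 2019; Bajović et al., 2023). Recent work treats long-term tails for nonconvex objectives (Armacki et al., 2026) and the design of subgradient methods with optimal failure exponent (van Parys, 2026). For implicit updates there are stability, moment and normality results (Toulis & Airoldi, 2017; Asi & Duchi, 2019). Logistic and Poisson risks are in general not strongly convex, and we know of no earlier determination of (1) for them. Our contributions, summarized in Table 1, are as follows.

(i) We find the exact order of $\Lambda_n$ in Poisson regression with continuous covariates. It is only polylogarithmic (Theorem 3.1). The key is a fourth-root growth bound for implicit iterates, valid for every data sequence (Lemma 3.2).

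(ii) In logistic regression with continuous covariates we find $\log(n/\Lambda_n)$ with its exact constant (Theorem 3.2).

(iii) For finitely many feature vectors we find the exact exponents in both models (Theorem 3.3). They are governed by the orbits of successive projections onto hyperplanes.

| model | finite design | continuous design |
|---|---|---|
| Logistic (either update) | $n/(\log n)^{\kappa/\alpha+o(1)}$ | $n\exp(-(c+o(1))\sqrt{\log n})$ |
| Poisson (implicit update) | $n^{\alpha/(\alpha+\kappa)+o(1)}$ | $\Theta((\log n)^4\log\log n)$ |

*Table 1.* The failure exponent $\Lambda_n$.

## 2. Preliminaries

Given $x\in\mathbb R^p$, the outcome $y$ has mean $h(x^\top\theta^*)$, where $h=b'$. In the logistic model $y$ is Bernoulli and $b(u)=\log(1+e^u)$. In the Poisson model $b(u)=e^u$. Let $f_n(\theta)=b(x_n^\top\theta)-y_nx_n^\top\theta$ and $F=\mathbb Ef_n$.

**Assumption 2.1.** *(a) The observations are i.i.d. The support $S$ of $x$ is compact and spans $\mathbb R^p$. (b) The starting point $\theta_0$ is fixed, and $a_n=\alpha/(n+\beta)$ with $\alpha>0$, $\beta\ge0$.*

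This assumption is in force throughout. We put $R=\max_{x\in S}\|x\|$ and $t_n=\sum_{k\le n}a_k=\alpha\log n+O(1)$. Positive constants $c,C$ may depend on all fixed quantities and may change from line to line.

**Definition 2.1.** *The SGD procedures are*

$$\theta_n=\theta_{n-1}+\xi_nx_n,\qquad \xi_n=a_n(y_n-h(u_n)),$$

*with $u_n=x_n^\top\theta_n$ (implicit) or $u_n=x_n^\top\theta_{n-1}$ (explicit). In the logistic model we allow either procedure. In the Poisson model we always use the implicit one.*

**Definition 2.2.** *The design is* finite *if $S$ is finite. It is* continuous *if $x=(1,w)$, where $w$ is supported on a convex body in $\mathbb R^{p-1}$, $p\ge2$, and has a density bounded away from zero there.*

We use three elementary facts. First, the implicit update is the proximal map of $a_nf_n$, so it is nonexpansive in $\theta_{n-1}$. Second,

$$\|\theta_n\|^2-\|\theta_{n-1}\|^2=2\xi_nu_n\mp\xi_n^2\|x_n\|^2, \tag{2}$$

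with the minus sign for implicit updates. Third, if $\psi_k\ge0$ are i.i.d. and $\mathbb Ee^{\psi_k}=e^K$, then

$$P\Big(\sum_{m<k\le n}a_k\psi_k>K(t_n-t_m)+s\Big)\le e^{-s/a_m}, \tag{3}$$

because $\mathbb Ee^{a_k\psi_k/a_m}\le e^{Ka_k/a_m}$ by Jensen's inequality.

### 2.1. The return time

Far from the origin, $F$ is described by its recession function $\Phi$. In the logistic model

$$\Phi(v)=\mathbb E[(x^\top v)_+-yx^\top v].$$

In the Poisson model $\Phi(v)=-\mathbb E[yx^\top v]$ on $\operatorname{dom}\Phi=\{v:x^\top v\le0\ \forall x\in S\}$, and $\Phi=\infty$ elsewhere. We also define

$$\tilde\Phi(v)=\mathbb E[M(x^\top v)_+-yx^\top v]\le\Phi(v),\qquad \varphi=\min_{\|v\|=1}\tilde\Phi(v)>0.$$

In the logistic model $M=1$, so $\tilde\Phi=\Phi$, and $\varphi$ is the population version of the degree of non-separability of Freund et al. (2018). In the Poisson model $M>1$ is a fixed large constant exceeding $\max_Sh(x^\top\theta^*)$.

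For $v\in\operatorname{dom}\Phi$, the inclusion $\dot z\in-\partial\Phi(z)$, $z(0)=v$, has a unique solution $z_v$. Almost everywhere, $-\dot z_v$ is the subgradient of least norm. Moreover, $\Phi(z_v(t))$ is nonincreasing and $v\mapsto z_v(t)$ is nonexpansive (Brézis, 1973, Chapter III). Homogeneity gives $z_{Lv}(Lt)=Lz_v(t)$. Let $T(v)$ be the first time at which $z_v$ reaches $0$. Part (a) below is standard for homogeneous flows (Bungert & Burger, 2020).

**Proposition 2.1.** *(a) $T(v)\le\|v\|/\varphi$, and $T$ is Lipschitz.*

*(b) Suppose that the model is logistic, or that the design is finite and $M$ is large enough. Then $g=-\dot z_v(t)$ satisfies $\|g\|\le C$, $g^\top z_v(t)=\Phi(z_v(t))$, and $g^\top\theta\le\tilde\Phi(\theta)$ for all $\theta$.*

*Proof.* A subgradient $g$ at $z$ satisfies $g^\top z=\Phi(z)$ and $g^\top\theta\le\Phi(\theta)$. Thus $\|z_v\|$ decreases at speed at least $\varphi$, and nonexpansiveness gives $|T(v)-T(v')|\le\|v-v'\|/\varphi$. The logistic case of (b) follows because $\Phi=\tilde\Phi$ is Lipschitz.

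In the Poisson case $-\mathbb E[yx]$ is always a subgradient, so $\|g\|\le\|\mathbb E[yx]\|$. Also $g+\mathbb E[yx]=\sum_{x\in S}\lambda_xx$ with $\lambda_x\ge0$. By Carathéodory's theorem we may use linearly independent vectors only, so the $\lambda_x$ are uniformly bounded. Choose $M$ so that $\lambda_x\le MP(x_1=x)$ always holds. □

### 2.2. The reachable set of a finite design

**Definition 2.3.** *A move from $v$ to $v'=v+sx$, with $x\in S\setminus\{0\}$, is* admissible *in the following cases:*

- *$s>0$ and $x^\top v'\le1$;*
- *$s<0$ and $x^\top v'\ge-1$, in the logistic model;*
- *$s<0$ and $0\le x^\top v'\le1$, in the Poisson model.*

*Let $\mathcal R$ be the closure of the set reached from $0$ by finitely many admissible moves. Put*

$$\mathcal R_0=\mathcal R\cap\operatorname{dom}\Phi,\qquad \kappa=\max_{v\in\mathcal R_0}T(v).$$

The constant $\kappa$ does not depend on $\alpha$ or $\varepsilon$. It is finite by the next lemma, which is a relative of the perceptron cycling theorem (Block & Levin, 1970).

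**Lemma 2.1.** *For finite $S$ there is a constant $C$ such that every sequence*

$$v_k=v_{k-1}+\lambda_k(c_k-x_k^\top v_{k-1})\,x_k/\|x_k\|^2,\qquad \lambda_k\in[0,1],\ x_k\in S\setminus\{0\}, \tag{4}$$

*with $v_0=0$ satisfies $\|v_k\|\le C\max_{j\le k}|c_j|$. In particular, $\mathcal R$ is compact.*

*Proof.* By scaling, assume $|c_j|\le1$. Every sequence of successive orthogonal projections onto hyperplanes from a finite family is bounded (Aharoni et al., 1984). Let $\Omega$ consist of all points reached from $0$ by projections onto the hyperplanes $x^\top v=\pm1$. If $\Omega$ were unbounded, then by nonexpansiveness the set reached from any other point would be unbounded too. Concatenation would then give an unbounded sequence. Hence $\Omega$ is bounded. Projections are affine, so its convex hull is invariant under (4). □

## 3. Statistical analysis

One mechanism produces all four rates. The first $m$ observations carry the iterate to a distant point $v$. Typical data then need time about $T(v)$ to bring it back, on the clock $t_n-t_m\approx\alpha\log(n/m)$. The next lemma makes the second step precise. The proofs of the lemmas in this section follow the conclusion.

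**Lemma 3.1.** *Fix $A,\eta>0$ and let $L$ be large enough. Suppose that $n\ge m\ge L^6$, $t_n-t_m\le AL$ and $\|\theta_m\|\le AL$. Given the first $m$ observations, each of the following holds with probability at least $1-\exp(-m/L^4)$.*

*(a) If $t_n-t_m\ge\|\theta_m\|/\varphi+\eta L$, then $\|\theta_n-\theta^*\|\le\varepsilon$.*

*(b) Suppose that the model is logistic or the design is finite. For a given $v\in\operatorname{dom}\Phi$ with $\|v\|\le AL$,*

$$\|\theta_n-z_v(t_n-t_m)\|\le\|\theta_m-v\|+C\sqrt L.$$

### 3.1. Poisson model with a continuous design

We start with a stability bound that involves no probability.

**Lemma 3.2.** *Run implicit SGD for the Poisson model on any data whose feature vectors have first coordinate $1$. If $m\le N$ and $y_1+\dots+y_m\le N$, then*

$$\|\theta_m\|\le\|\theta_0\|+CN^{1/4},$$

*where $C$ depends only on $\alpha$.*

**Theorem 3.1.** *In the Poisson model with a continuous design, for every $\alpha>0$ and $\varepsilon>0$,*

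$$\Lambda_n=\Theta\big((\log n)^4\log\log n\big).$$

*Proof.* *Lower bound on $\Lambda_n$.* Let $N=(\delta\log n)^4$ with $\delta>0$ small, and put $m_0=\lfloor N^{3/4}\rfloor$, $m=\lfloor\sqrt n\rfloor$. The sum $y_1+\dots+y_{m_0}$ is stochastically dominated by a Poisson variable of mean $Mm_0$. It therefore exceeds $N$ with probability at most

$$(eMm_0/N)^N\le\exp(-\tfrac15N\log N).$$

Otherwise $\|\theta_{m_0}\|\le CN^{1/4}$, by Lemma 3.2.

For every $u$ we have $(y-e^u)u\le1+y\log y$. Hence (2) gives

$$\|\theta_m\|^2\le\|\theta_{m_0}\|^2+2\sum_{m_0<k\le m}a_k(1+y_k\log y_k).$$

Since $P(y=j)\le M^j/j!$, we can apply (3) with $\psi_k=\frac12y_k\log y_k$ and $s=\sqrt N$. Outside a further event of probability $\exp(-cN^{5/4})$, we get $\|\theta_m\|\le C\delta\log n$ for large $n$, with $C$ independent of $\delta$.

Now $t_n-t_m\sim\frac\alpha2\log n$. For small $\delta$, Lemma 3.1(a) applies with $L=\log n$ and adds a failure probability of $\exp(-m/L^4)$. Thus $\Lambda_n\ge cN\log N$.

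*Upper bound on $\Lambda_n$.* We drive the intercept down using two nearly parallel feature vectors. Let $L=K\log n$ with $K$ large. Fix an interior point $w\ne0$ of the support of the covariates, and set

$$x=(1,w),\qquad x'=(1,(1+1/L)w).$$

In the plane spanned by $x$ and $x'$, the lines $x^\top v=0$ and $x'^\top v=1$ meet at

$$v_\infty=L(-1,\,w/\|w\|^2),$$

at an angle $\gamma=\Theta(1/L)$. Starting from $v_0=0$, project alternately onto the second line and the first. Then $\|v_k-v_\infty\|=\|v_\infty\|\cos^k\gamma$, and each step has length at most $\|v_\infty\|\sin\gamma$. We can thus write $v_k=v_{k-1}+s_kx_k^\circ$ with $x^\circ_k\in\{x,x'\}$ and $|s_k|\le C_0$. For some $m=\Theta(L^2)$, the first coordinate of $v_m$ is at most $-L/2$.

Let $\iota=(1,0,\dots,0)$ and $\theta_k^\circ=v_k+\iota\log(C_0/a_m)$. This is an exact implicit trajectory for the features $x^\circ_k$ and the real outcomes

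$$y_k^\circ=s_k/a_k+\exp(x_k^{\circ\top}\theta_k^\circ).$$

Since $x_k^{\circ\top}v_k\in\{0,1\}$, we have $0\le y_k^\circ\le Cm$. Consider the event that $y_k=\lceil y_k^\circ\rceil$ and $\|x_k-x_k^\circ\|\le m^{-2}$ for all $k\le m$. Its probability is at least $\exp(-Cm^2\log m)$.

On this event, $\theta_k^\circ$ is the implicit update of $\theta_{k-1}^\circ+d_k$ under the actual data, where

$$d_k=a_k\big[(y_k^\circ-e^{x_k^{\circ\top}\theta_k^\circ})x_k^\circ-(y_k-e^{x_k^\top\theta_k^\circ})x_k\big].$$

As $\|\theta_k^\circ\|\le C\sqrt m$, we have $\|d_k\|\le Ca_k$. Nonexpansiveness gives $\|\theta_m-\theta_m^\circ\|=O(\log m)$, so the intercept of $\theta_m$ is at most $-L/3$.

Afterwards the intercept rises by at most $\sum_{m<k\le n}a_ky_k$. By Markov's inequality, this is at most $2Mt_n$ with conditional probability at least $1/2$. For $K>6M\alpha$ the estimator then fails at time $n$. Hence $\Lambda_n\le Cm^2\log m$. □

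The same construction has $N=O(m^2)$ and $\|\theta_m\|\ge c\sqrt m$, so the fourth root in Lemma 3.2 is optimal.

### 3.2. Logistic model with a continuous design

Let $\omega=\max_uu/(1+e^u)\approx0.2785$, attained at $u_*=1+\omega$. Equivalently, $\omega e^\omega=1/e$.

**Theorem 3.2.** *In the logistic model with a continuous design, for either procedure and every $\alpha>0$ and $\varepsilon>0$,*

$$\log\frac n{\Lambda_n}\sim\frac1\varphi\sqrt{\frac{2\omega\log n}{\alpha}}.$$

*Proof.* Let $L=\sqrt{2\omega\alpha\log n}$. For $\kappa'>0$ let $m=\lfloor ne^{-\kappa'L/\alpha}\rfloor$, so that $t_n-t_m=\kappa'L+O(1)$.

*Lower bound on $\Lambda_n$.* For all data we have $\xi_ku_k\le\omega a_k$ and $|\xi_k|\le a_k$. By (2),

$$\|\theta_k\|^2\le2\omega t_k+O(1). \tag{5}$$

If $\kappa'>1/\varphi$, Lemma 3.1(a) gives $\Lambda_n\ge m/L^4$.

*Upper bound on $\Lambda_n$.* Fix $\kappa'<1/\varphi$. We choose a direction of slow return and show that (5) can be attained along it.

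Let $e_*$ minimize $\Phi$ on the unit sphere. Since $\Phi(v)\ge\varphi e_*^\top v$, with equality on the ray through $e_*$, the flow moves along that ray at speed $\varphi$. Thus $T(e_*)=1/\varphi$.

The function $x^\top e_*$ vanishes somewhere on $S$. Otherwise it would have constant sign, and $\Phi$ would be linear near $e_*$. But a linear function has no positive local minimum on a sphere. By perturbing $e_*$ we obtain a unit vector $e$ such that $T(e)>\kappa'$ and $e^\perp$ meets the relative interior of $S$.

Choose a basis $x^1,\dots,x^{p-1}$ of $e^\perp$ in that relative interior. Choose also a vector $q$ with first coordinate $0$ and $q^\top e=1$. Fix $r_0$ large, and then $k_0$ large.

The event $\|\theta_{k_0}-r_0e\|\le\frac12$ has positive probability. Indeed, if the true parameter were $r_0e$ this would follow from the first half of the proof, and the two laws of $k_0$ observations are equivalent.

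For $k>k_0$ we prescribe the data as follows. Write $\theta_{k-1}=re+\zeta$ with $\zeta\perp e$, and assume inductively that $\|\zeta\|\le1$ and $r\ge r_0-2$. There are an index $i$ and a sign $s$ with $s\,\zeta^\top x^i\le-c\|\zeta\|$. Define $\hat x=x^i+\tau q$ by $\hat x^\top\theta_{k-1}=su_*$, so that $\tau=O(1/r_0)$. We require

$$\|x_k-\hat x\|\le1/k,\qquad y_k=(1+s)/2.$$

This has conditional probability at least $ck^{-p}$.

By (5), $u_k=su_*+o(1)$ for either procedure. So $\|\theta\|^2$ increases by $(2\omega+o(1))a_k>0$. Also $\xi_kx_k^\top\zeta\le0$, so $\|\zeta\|^2$ increases by at most $R^2a_k^2$. As $\sum_{k>k_0}a_k^2$ is small, the inductive assumptions persist.

Therefore $\|\theta_m-Le\|=o(L)$ with probability at least $\exp(-Cm\log m)$. Since $z_e(\kappa')\ne0$, Lemma 3.1(b) then gives $\|\theta_n\|\ge cL$ with conditional probability at least $1/2$. Hence $\Lambda_n\le Cm\log m$.

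The factors $L^4$ and $\log m$ are $e^{o(L)}$. Letting $\kappa'\to1/\varphi$ from both sides completes the proof. □

### 3.3. Finite designs

Both constructions above need feature vectors that are tuned ever more finely. A finite design does not offer them, and its iterates stay much closer to the origin.

**Lemma 3.3.** *Let the design be finite. Put $\ell=\log\log m$ in the logistic model and $\ell=\log m$ in the Poisson model. Fix $\eta>0$ and $v\in\mathcal R_0$. For large $m$:*

*(a) With probability at least $1-e^{-cm}$, some $k\in[m,2m]$ has $\operatorname{dist}(\theta_k,\ell\mathcal R_0)\le\eta\ell$.*

*(b) $P(\|\theta_m-\ell v\|\le\eta\ell)\ge\exp(-Cm\ell)$.*

**Theorem 3.3.** *Let the design be finite. For every $\alpha>0$ and $\varepsilon>0$,*

$$\Lambda_n=\frac n{(\log n)^{\kappa/\alpha+o(1)}}\quad\text{(logistic)},\qquad\qquad \Lambda_n=n^{\alpha/(\alpha+\kappa)+o(1)}\quad\text{(Poisson)}.$$

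*Proof.* For $\kappa'>0$, take $m=\lfloor n/(\log n)^{\kappa'/\alpha}\rfloor$ in the logistic model and $m=\lfloor n^{\alpha/(\alpha+\kappa')}\rfloor$ in the Poisson model. In both cases $t_n-t_m=(\kappa'+o(1))\ell$. We use Lemma 3.1 with $L=\ell$.

Let $\kappa'>\kappa$, and let $\tau$ be the first time supplied by Lemma 3.3(a). Then $t_\tau-t_m=O(1)$. Let $n_1\ge\tau$ be the first time with $t_{n_1}-t_\tau\ge\kappa\ell$. By then the flow from every point of $\ell\mathcal R_0$ has reached $0$, so Lemma 3.1(b) gives $\|\theta_{n_1}\|\le2\eta\ell$. For small $\eta$, Lemma 3.1(a) applies from $n_1$ to $n$. The total failure probability is at most $3\exp(-m/\ell^4)$.

Now let $0<\kappa'<\kappa$. Choose $v\in\mathcal R_0$ with $T(v)=\kappa$, and $\eta<\|z_v(\kappa')\|/2$. Lemmas 3.3(b) and 3.1(b) give $\|\theta_n\|\ge c\ell$ with probability at least $\frac12\exp(-Cm\ell)$. Letting $\kappa'\to\kappa$ from both sides proves the theorem when $\kappa>0$.

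If $\kappa=0$, it remains to show that $\Lambda_n\le Cn$. Repeating one observation with $x\ne0$ and $y=0$ sends $x^\top\theta_n$ to $-\infty$, and $n$ repetitions have probability at least $e^{-Cn}$. □

## 4. Examples

### 4.1. A single log-odds

Take the logistic model with $x\equiv1$ and $P(y=1)=\pi$. Then $\mathcal R=[-1,1]$, and the flow approaches $0$ at speed $\pi$ from the left and $1-\pi$ from the right. Thus $\kappa=1/\min(\pi,1-\pi)$.

Every finite logistic design has $\mathcal R_0\neq\{0\}$ and hence $\kappa>0$. Together with Theorem 3.2, this shows that $\Lambda_n/n\to0$ for both kinds of design. Both procedures have Bahadur efficiency zero, whatever the value of $\alpha$.

### 4.2. Bivariate Poisson model

In the experiment of Toulis et al. (2014, Section 5.1), the nonzero feature vectors are $(1,0)$ and $(0,1)$. Each has probability $0.2$, their mean counts are $2$ and $4$, and $\alpha=10/3$. Here $\mathcal R=[0,1]^2$ and $\operatorname{dom}\Phi$ is the negative quadrant. So $\kappa=0$ and $\Lambda_n=n^{1+o(1)}$.

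Now code the same two groups as $x=(1,0)$ and $x'=(1,1)$. Let $\mu=\mathbb E[y_1;x_1=x]$ and $\mu'=\mathbb E[y_1;x_1=x']$, and write $v=sx+s'x'$. The two linear predictors are $s+s'$ and $s+2s'$. It follows that admissible moves preserve the box $s\in[-1,2]$, $s'\in[-1,1]$.

The flow increases $(s,s')$ at rates $(\mu,\mu')$ until it meets a face of $\operatorname{dom}\Phi$. It then slides to $0$ with one of the two rates unchanged. Hence $T\le1/\min(\mu,\mu')$ on $\mathcal R_0$.

Alternating projections onto the predictor levels $0$ and $1$ approach $(s,s')=(2,-1)$ and $(-1,1)$. One further projection to level $0$ gives the points $(1,-1)$ and $(-1,\frac12)$ of $\mathcal R_0$. Their return times are $1/\mu'$ and $1/\mu$. Therefore

$$\kappa=1/\min(\mu,\mu').$$

With the numbers above, $\kappa=5/2$ and $\Lambda_n=n^{4/7+o(1)}$. A recoding that leaves the statistical model unchanged thus changes the power of $n$.

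## 5. Conclusion

The variance comparison suggests that implicit SGD is within a constant factor of maximum likelihood. In logistic and Poisson regression its failure exponent generally is not. The nonlinear iterates can be carried far from the truth, and with learning rate $\alpha/n$ the sample size needed to return grows exponentially with the distance.

Our results are asymptotic and concern very small probabilities. We have not found the leading constant in Theorem 3.1, or the subpolynomial factor in the Poisson case $\kappa=0$. Averaged iterates and slower learning rates also remain to be treated.

## Proof for Lemma 3.1

*A one-step inequality.* In the logistic model let $\tilde b=b$. In the Poisson model let $\tilde b(u)=e^u$ for $u\le\log M$, continued linearly with slope $M$. Define $\tilde f_k$ and $\tilde F$ with $\tilde b$ in place of $b$. Then $\tilde f_k\le f_k$, and $\tilde f_k$ is convex and $R(M+y_k)$-Lipschitz. Moreover,

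$$\tilde F\ge\tilde\Phi-C,\qquad F\le\Phi+1,\qquad \tilde F=F\text{ near }\theta^*. \tag{6}$$

For an implicit update and any $z$, convexity gives

$$\|\theta_k-z\|^2\le\|\theta_{k-1}-z\|^2-2a_k[f_k(\theta_k)-f_k(z)]-\|\theta_k-\theta_{k-1}\|^2. \tag{7}$$

Substitute $f_k(\theta_k)\ge\tilde f_k(\theta_{k-1})-R(M+y_k)\|\theta_k-\theta_{k-1}\|$ and maximize over the step length. We obtain

$$\|\theta_k-z\|^2\le\|\theta_{k-1}-z\|^2-2a_k[\tilde f_k(\theta_{k-1})-f_k(z)]+a_k^2R^2(M+y_k)^2.$$

For the explicit logistic update this is the usual gradient inequality.

Condition on the first $m$ observations. Take $z_k=\theta^*$ for (a), and $z_k=z_v(t_k-t_m)$ for (b). As long as $\|\theta_{k-1}\|\le4AL$,

$$\|\theta_k-z_k\|^2\le\|\theta_{k-1}-z_k\|^2-2a_k[\tilde F(\theta_{k-1})-F(z_k)]+d_k+q_k. \tag{8}$$

Here $q_k=a_k^2R^2(M+y_k)^2$, and $d_k$ is a martingale difference with $|d_k|\le Ca_kL(1+y_k)$. We set $d_k=0$ when $\|\theta_{k-1}\|>4AL$.

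*The error terms.* Let $E_k=\sum_{m<j\le k}(d_j+q_j)$, $\delta=\varepsilon^2/8$ and $\lambda=m/L^3$. The outcomes have all exponential moments, so the conditional mean of $e^{\pm\lambda d_k}$ is at most $\exp(C\lambda^2a_k^2L^2)$. Since $\sum_{k>m}a_k^2\le C/m$, the maximal inequality gives

$$P\Big(\max_k\Big|\sum_{m<j\le k}d_j\Big|>\delta/2\Big)\le2\exp\Big(-\frac{\delta m}{2L^3}+\frac{Cm}{L^4}\Big).$$

Next, $n\le Cme^{AL/\alpha}$ and $m\ge L^6$. So all $y_k$ with $m<k\le n$ are at most $m/L^3$, except with probability $\exp(-m/(2L^3))$. By (3), $\sum a_k(M+y_k)\le CL$ except with probability $e^{-cm}$. On these two events, $\sum q_k\le C/L^2$. Hence $\max_{k\le n}|E_k|\le\delta$ with probability at least $1-\exp(-m/L^4)$. We work on this event.

*Part (a).* Let $G=\tilde F-F(\theta^*)$. By (6) and convexity, $G\ge0$, and $G(\theta)\ge c$ when $\|\theta-\theta^*\|\ge\varepsilon/2$. Put $W_k=\|\theta_k-\theta^*\|^2-E_k+\delta$, which exceeds the squared error by an amount in $[0,2\delta]$. By (8),

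$$W_k\le W_{k-1}-2a_kG(\theta_{k-1}).$$

By induction, this also keeps $\|\theta_k\|\le4AL$.

Suppose that $\|\theta_n-\theta^*\|>\varepsilon$. Then $W_k>\varepsilon^2$ throughout, so $G(\theta_k)\ge\max(c,\varphi\sqrt{W_k}-C)$. Also

$$\sqrt{W_k}\le\sqrt{W_{k-1}}-a_kG(\theta_{k-1})/\sqrt{W_{k-1}}.$$

On the clock $t_k$, the quantity $\sqrt{W_k}$ thus falls at speed at least $\varphi-C/\sqrt L$ while it exceeds $\sqrt L$. After that it falls at a speed bounded away from zero. This forces $t_n-t_m\le\|\theta_m\|/\varphi+O(\sqrt L)$, a contradiction.

*Part (b).* Write $z_k=z_{k-1}-a_kg_k$, where $g_k$ is an average of $-\dot z_v$. By Proposition 2.1(b), the monotonicity of $\Phi$ along the flow, and (6),

$$g_k^\top\theta_{k-1}\le\tilde F(\theta_{k-1})+C,\qquad F(z_k)\le\Phi(z_k)+1\le g_k^\top z_{k-1}+C.$$

Expanding $\|\theta_{k-1}-z_{k-1}+a_kg_k\|^2$ in (8) now gives

$$\|\theta_k-z_k\|^2\le\|\theta_{k-1}-z_{k-1}\|^2+Ca_k+d_k+q_k.$$

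Therefore $\|\theta_k-z_k\|^2\le\|\theta_m-v\|^2+CL$. As $\|z_k\|\le AL$, this again keeps $\|\theta_k\|\le4AL$. □

## Proof for Lemma 3.2

We compare $\theta_k$ with the moving point $z_k=\iota\log(N/k)$, where $\iota=(1,0,\dots,0)$. Let $s=u_k-\log(N/k)$. Since $\|x_k\|\ge1$,

$$\Delta_k:=\|\theta_k-z_k\|^2-\|\theta_{k-1}-z_k\|^2=2\xi_ks-\xi_k^2\|x_k\|^2\le\min(2\xi_ks,\ s^2).$$

This can be positive only if $\xi_k$ and $s$ have the same sign.

If both are positive, then $\xi_k\le\alpha y_k/k$ and $e^s\le y_kk/N$. Hence

$$\Delta_k\le(2\xi_ks)^{1/2}s\le C(\xi_ke^s)^{1/2}\le Cy_k/\sqrt N.$$

These terms sum to at most $C\sqrt N$.

If both are negative, then $|\xi_k|\le a_ke^{u_k}\le\alpha Nk^{-2}e^{-|s|}$. This gives two bounds:

$$\Delta_k\le2|\xi_ks|\le CN/k^2,\qquad \Delta_k\le(2|\xi_ks|)^{1/4}|s|^{3/2}\le C(N/k^2)^{1/4}.$$

Use the first for $k>\sqrt N$ and the second for $k\le\sqrt N$. Again the sum is at most $C\sqrt N$.

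By induction on $m$,

$$\|\theta_m-z_m\|\le\|\theta_0-z_1\|+\sum_{k=2}^m\|z_k-z_{k-1}\|+\Big(\sum_{k\le m}(\Delta_k)_+\Big)^{1/2}.$$

Thus $\|\theta_m\|\le\|\theta_0\|+3\log N+CN^{1/4}$. □

## Proof for Lemma 3.3

Steps with $x_k=0$ do not move the iterate. Let $\ell'=\log\log m$.

*Part (a).* In the Poisson model, assume that $y_k\le m$ for all $k\le2m$. This fails with probability at most $e^{-cm}$. Call a step $k\le 2m$ with $x_k\neq0$ *regular* if either

- $\xi_k>0$ and $x_k^\top\theta_k\le\ell$, or
- $\xi_k<0$ and $x_k^\top\theta_k\ge-\ell'$.

A regular step has the form (4) with $c_k\in\{\ell,-\ell'\}$. In the Poisson model, $\xi_k>0$ implies $e^{u_k}<y_k\le m$, so every upward step is regular. In both models, any other step has length at most $Ca_ke^{-\ell'}=Ca_k/\log m$. The total length of these steps is $O(1)$.

Define $v_k$ by (4) from $v_0=0$, using the same $\lambda_k$ at regular steps and not moving otherwise. In the logistic model use the same $c_k$. In the Poisson model use $(c_k)_+$. By linearity and nonexpansiveness, $\theta_k-v_k$ is within $O(1)$ of a sequence (4) that starts at $0$ and has offsets in $\{0,-\ell'\}$. Lemma 2.1 gives

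$$\|\theta_k-v_k\|\le C\ell',\qquad\|\theta_k\|\le C\ell.$$

In the logistic model those offsets are all zero, so $\|\theta_m-v_m\|=O(1)$. Since $v_m\in\ell\mathcal R=\ell\mathcal R_0$, part (a) follows in that case.

In the Poisson model, $e^{u_k}=y_k-\xi_k/a_k\le Cm\ell$, so $x_k^\top v_k\le\ell+C\ell'$. Each downward move of $v_k$ ends with $x_k^\top v_k\ge0$. Hence $v_k\in(\ell+C\ell')\mathcal R$, and $\operatorname{dist}(\theta_k,\ell\mathcal R)=o(\ell)$ uniformly for $k\le2m$.

It remains to find a time at which no predictor is large. Divide $(m,2m]$ into blocks of length $|S|$. Except with probability $e^{-cm}$, at least $cm$ blocks contain every element of $S$, and $\sum_{m<k\le2m}y_k\le Cm$. Summing (7) with $z=0$ then gives

$$\sum_{m<k\le2m}\big(\|\theta_k-\theta_{k-1}\|^2+2a_ke^{u_k}\big)\le C\ell^2.$$

One of these complete blocks contributes at most $C\ell^2/m$. Within it, $e^{u_k}\le C\ell^2$ and all steps have length at most $1$. At its end, $x^\top\theta_k\le C\log\ell$ for every $x\in S$. By compactness of $\mathcal R$, this implies $\operatorname{dist}(\theta_k,\ell\mathcal R_0)=o(\ell)$.

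*Part (b).* Fix a small $\eta_1>0$ and an admissible path $0=v_0,v_1,\dots,v_J$ with $\|v_J-v\|\le\eta_1$. Write $v_j=v_{j-1}+s_jx^j$.

In the logistic model we follow the path at scale $L=(1-\eta_1)\ell$. For move $j$, repeat the observation $x=x^j$, $y=\mathbf 1\{s_j>0\}$, until the accumulated $|\xi_k|$ reaches $|s_j|L$. The iterate stays within $O(1)$ of the scaled path, so admissibility gives $|\xi_k|\ge ca_ke^{-L}$. All moves are thus complete after clock time $O(Le^L)=o(t_m)$.

From then until time $m$, repeat one nonzero feature vector, choosing $y$ to push its predictor back toward the value it had when the moves ended. This holds the iterate in place up to $O(1)$. The prescribed data have probability at least $e^{-Cm}$.

In the Poisson model, move $j$ takes the single step $j$. The implicit update from $\ell v_{j-1}$ to $\ell v_j$ would require the real outcome

$$y_j^\circ=s_j\ell/a_j+\exp(\ell v_j^\top x^j)\le C\ell+m.$$

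We prescribe $y_j=\max(0,\lceil y_j^\circ\rceil)$. The coefficient $\xi$ is an increasing, $a_j$-Lipschitz function of $y$. So if $y_j^\circ\ge0$, the error is $O(1)$. If $y_j^\circ<0$, the move is downward and its target predictor is nonnegative. The outcome $0$ then produces a predictor between that target and $\log(C\ell)$, so the error is $O(\log\ell)$. By nonexpansiveness, $\|\theta_J-\ell v_J\|=O(\log\ell)$.

From then until time $m$, repeat one observation with $x\ne0$ and $y=0$. Since $v\in\operatorname{dom}\Phi$, we have $x^\top\theta_J\le R\eta_1\ell+O(\log\ell)$. The steps that end above level $-\ell'$ therefore have total length $O(\eta_1\ell+\ell')$, and the others have total length $O(1)$. The prescribed data have probability at least $\exp(-Cm\log m)$.

In both models $\|\theta_m-\ell v\|\le C\eta_1\ell$ for large $m$, with $C$ independent of $\eta_1$. Taking $\eta_1$ small proves (b). □
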